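# Safely Optimal, Simply: A Short Proof of Asymptotic Optimality under Unknown Linear Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract**

Das, Azize & Basu (2026) state that their algorithm PRUNE finds a safe, $\epsilon$-optimal policy with asymptotically optimal sample complexity in unstructured and linear Gaussian bandits. As printed, this statement is false: on a two-armed instance, PRUNE runs forever with positive probability. The authors' revision recovers optimality up to a discretisation error, with a full proof for unstructured bandits. We change the rule that selects the policy under test and prove the original conclusion, with the exact constant, in both models, assuming only bounded domains. The proof has two short steps. First, the test statistic grows at the optimal rate while the tested policy is fixed. Second, recomputing that policy at rare, randomly shifted times wastes a negligible number of samples. Neither step needs curvature bounds or continuity of optimisers.

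## 1. Introduction

A fixed-confidence bandit algorithm samples arms until it can answer a question about them with error probability at most $\delta$. It is asymptotically optimal if, as $\delta\to0$, its expected number of samples is $(T^\star+o(1))\log(1/\delta)$ with the smallest possible $T^\star$.

**Motivation.** Das et al. (2026) seek a mixture of arms that meets $d$ unknown linear constraints and has nearly the best reward among such mixtures. Their main result, Theorem 3, asserts that PRUNE is asymptotically optimal for this task. The difficulties are that the allocation objective is not smooth and that the correct answers form a continuum.

**Related Work.** *Unknown constraints.* The closest work is the revised paper (Das et al., 2027). It observes that the easiest answers have slack in all their constraints and that maximising over answers destroys concavity. It also splits the alternatives into infinitely many convex pieces, as we do. Its algorithm sticks to an answer on a fixed grid and attains that grid's characteristic time. The analysis assumes a convex domain, an interior instance, and Slater and non-degeneracy conditions. It takes about twenty pages, and the linear case is sketched.

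*Frank-Wolfe sampling.* PRUNE's allocation step comes from Wang et al. (2021). Their analysis, which Das et al. adapt, bounds curvature, controls the effect of estimation on sub-differentials, and solves a recursion for the optimality gap.

*Many correct answers.* Degenne & Koolen (2019) introduced sticking to one of finitely many answers. Poiani et al. (2026) treat compact answer sets for one-parameter families. They use a regularity assumption, Berge's theorem and a convergent sequence of answers. Degenne & Serré (2026) allow very general distributions, with one correct answer from a countable set.

*Staged designs.* Planning from a preliminary sample goes back at least to Kiefer & Sacks (1963); see Tuynman & Degenne (2025) for bandits. Randomly shifting a geometric schedule is a standard device in online search (Kao et al., 1996).

Our question is: *how much of this machinery does the exact constant require?*

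**Contributions.**

1. *A necessary correction (Lemma 1).* The printed algorithm can have infinite expected stopping time, so the theorem cannot be proved without changing it.
2. *A direct analysis of Frank-Wolfe sampling (Lemma 2).* We follow one alternative through a short block of rounds. This replaces the curvature, continuity and contraction arguments.
3. *Exact optimality in both models (Theorem 2).* Random refresh times replace grids and convergent sequences of answers.

We also give a short proof of the matching lower bound (Theorem 1). Beyond elementary facts, we use only the maximal inequalities of Kolmogorov and Ville.

## 2. Problem Formulation

### 2.1. Unstructured Bandits

An instance is $\nu=(\nu_a)_{a\in[K]}$, where $\nu_a=(\mu_a,B_a)\in\mathbb R^{d+1}$ lists the mean reward and costs of arm $a$. The $i$-th pull of arm $a$ returns $\nu_a+\xi_{a,i}$. The noises are independent $\mathcal N(0,\Sigma)$, with $\Sigma\succ0$ known. The instance lies in a known set $\mathcal M$. After $t$ pulls, $N_t$ is the vector of counts and $\hat\nu_t$ is the array of empirical means.

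On $\mathbb R^{d+1}$ we write $(u,v)=u^\top\Sigma^{-1}v$ and $|u|^2=(u,u)$. On $\mathbb R^K$, $\langle\cdot,\cdot\rangle$ is the usual inner product. The vector of KL divergences between two instances is
$$h(\nu,\lambda)\triangleq\big(\tfrac12|\nu_a-\lambda_a|^2\big)_{a\in[K]}.$$

### 2.2. Linear Bandits

Here $\nu_a=\Theta x_a$ for known features $x_a$, and $\mathcal M$ is the image of a known set $\mathcal D$ of matrices $\Theta$. We put $\hat\nu_{a,t}=\hat\Theta_tx_a$, where $\hat\Theta_t$ is the ridge estimate with parameter $\gamma>0$. Let $\|\Theta\|^2=\operatorname{tr}(\Theta^\top\Sigma^{-1}\Theta)$ and $c_0=\frac\gamma2\sup_{\mathcal D}\|\Theta\|^2$. For unstructured bandits, let $c_0=0$.

**Assumption 1** (Bounded domains). *The set $\mathcal M$ is bounded, and so is $\mathcal D$ in the linear model.*

**Goal.** Fix $\epsilon>0$. The correct answers form the closed, possibly empty, set
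$$\Pi(\nu)\triangleq\{p\in\triangle_K: Bp\le0,\ \text{and } \mu^\top(q-p)\le\epsilon\text{ for all }q\in\triangle_K\text{ with }Bq\le0\}.$$

**Definition 1.** *An algorithm with stopping time $\tau_\delta$ and output $\hat p$ is $\delta$-correct if $\mathbb P_\nu(\tau_\delta<\infty,\ \hat p\notin\Pi(\nu))\le\delta$ for all $\nu\in\mathcal M$.*

Throughout, $\ell=\log(1/\delta)$.

## 3. Fundamental Hardness

The alternatives to a policy $p$ are $\Lambda(p)=\{\lambda\in\mathcal M:p\notin\Pi(\lambda)\}$. We take these sets to be nonempty, since otherwise some policy is always correct and no sampling is needed. For $w\in\mathbb R_+^K$ and any array $\nu$, define
$$F(w,p\mid\nu)\triangleq\inf_{\lambda\in\Lambda(p)}\langle w,h(\nu,\lambda)\rangle .$$
For the true instance, define
$$D\triangleq\frac1{T^\star(\nu,\epsilon)}\triangleq\max_{\omega,p\in\triangle_K}F(\omega,p\mid\nu).\tag{1}$$
Policies outside $\Pi(\nu)$ contribute zero. Thus $T^\star$ is the characteristic time from which Das et al. (2026, Appendices C and D) start, in either model.

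Because each $\Pi(\lambda)$ is closed, the sets
$$O_\lambda(c)=\{(\omega,p)\in\triangle_K^2:\ p\notin\Pi(\lambda),\ \langle\omega,h(\nu,\lambda)\rangle<c\}\tag{2}$$
are relatively open. Their union over $\lambda\in\mathcal M$ is $\{F<c\}$. Hence $F$ is upper semicontinuous in $(\omega,p)$, and its maximum is attained.

### 3.1. Statistical Instability of the Empirical Optimum

The printed PRUNE tests the policy $\hat\pi_t$ that solves the estimated linear program. Its allocation objective maximises only over extreme points of $\Pi$. Both choices fail.

**Lemma 1** (Instability). *Let $K=2$, $d=1$, $\Sigma=I$ and $\nu_1=-\nu_2=(\frac12,\frac12)$. Let $\mathcal M$ consist of all arrays with entries in $[-0.7,0.7]$. In the linear model, take $x_a=e_a$.*

*(a) For $\epsilon=3/4$, $T^\star$ is finite, even if (1) is restricted to extreme points of $\Pi(\nu)$. Yet $\mathbb P_\nu(\tau_\delta=\infty)>0$ for any algorithm that first pulls both arms and can stop only when $F(N_t,\hat\pi_t\mid\hat\nu_t)>0$.*

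*(b) For $\epsilon=1/4$, $T^\star$ is finite, but $F(\cdot,p\mid\nu)=0$ at every extreme point $p$ of $\Pi(\nu)$.*

The proof is in Appendix B. Part (a) contradicts the printed Theorem 3. Part (b) shows that the sampling target must change as well.

### 3.2. Lower Bound on Sample Complexity

**Theorem 1** (Lower bound). *Under Assumption 1, every family of $\delta$-correct algorithms satisfies $\liminf_{\delta\to0}\mathbb E_\nu[\tau_\delta]/\ell\ge T^\star(\nu,\epsilon)$ for all $\nu\in\mathcal M$.*

Das et al. (2027) obtain this bound, under further assumptions, by the argument of Poiani et al. (2026). Appendix C derives it from a finite subcover of (2) and the usual change of measure.

## 4. Algorithm Design: PRUNE with Rare Refreshes

Draw $U$ uniformly from $[0,1]$, independently of the data, and define the *refresh times*
$$n_k=\big\lceil\exp(2^{k+U})\big\rceil,\qquad k=0,1,\dots$$
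They satisfy $(n_k-1)^2\le n_{k+1}\le n_k^2$.

> **Algorithm 1: PRUNE with rare refreshes**
>
> **Input:** $\delta$, and $r_t>0$ with $r_t\to0$ and $tr_t/\log^3t\to\infty$, such as the original $r_t=t^{-0.9}/K$.
>
> **Initialise:** Pull each arm once and set $W_K=(1,\dots,1)$. Write $\omega_t=W_t/t$.
>
> **For** $t=K,K+1,\dots$:
> 1. **Answer.** If $t=K$ or $t$ is a refresh time, choose $p_t\in\arg\max_{p\in\triangle_K}\max_{\omega\in\triangle_K} F(\omega,p\mid\hat\nu_t)$. Otherwise keep $p_t=p_{t-1}$.
> 2. **Stopping.** If $G_t\triangleq F(N_t,p_t\mid\hat\nu_t)>\beta(t,\delta)$, stop and output $p_t$.
> 3. **Direction.** If $\sqrt{t/K}\in\mathbb N$ (a *forced* round), let $z_{t+1}$ be uniform. Otherwise compute $z_{t+1}$ by (3).
> 4. **Tracking.** Set $W_{t+1}=W_t+z_{t+1}$ and pull an arm minimising $N_{a,t}-W_{a,t+1}$.

Ties are broken measurably. The sampling rule does not depend on $\delta$, and we regard it as running forever.

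Step 1 is the new ingredient. In Steps 3 and 4, forced exploration and tracking act on the directions $z_t$. This follows Appendix J of Das et al. (2026), although their pseudo-code writes $\omega_t$ there. We omit their extra exploration when the estimate leaves the domain (see Section 5).

### 4.1. Computing Allocations with Frank-Wolfe

For each $p$, write $\Lambda(p)$ as a union of nonempty convex *pieces* $\Lambda_j$. There may be infinitely many, and singletons always work. For convex $\mathcal M$, the natural pieces are cut out by $(B'p)_i>0$ for each $i\in[d]$, and by $\{\mu'^\top(q-p)>\epsilon,\ B'q\le0\}$ for each $q\in\triangle_K$. The 2026 paper merges the latter into one piece, which need not be convex. Like the revision, we keep them separate.

For a piece $\Lambda_j$ of $\Lambda(p_t)$, let $\lambda_t^j$ minimise $\langle\omega_t,h(\hat\nu_t,\cdot)\rangle$ over its closure, and put $g_t^j=h(\hat\nu_t,\lambda_t^j)$. Call the piece *active* if
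$$\langle\omega_t,g_t^j\rangle<F(\omega_t,p_t\mid\hat\nu_t)+r_t.$$
The convex hull of the active vectors $g_t^j$ is the $r_t$-sub-differential of Wang et al. (2021). The Frank-Wolfe direction is
$$z_{t+1}\in\arg\max_{z\in\triangle_K}\ \inf_{j\text{ active}}\langle z-\omega_t,g_t^j\rangle.\tag{3}$$

Our good event concerns only the noise:
$$\mathcal E_n=\Big\{|\xi_{a,i+1}+\dots+\xi_{a,i'}|\le\sqrt{i'-i}\,\log n\ \text{ for all }a\text{ and }0\le i<i'\le n^2\Big\}.$$

**Lemma 2** (Growth of the statistic). *For each $\eta\in(0,D)$ there is a deterministic $\bar n$ such that, whenever $n_k\ge\bar n$ and $\mathcal E_{n_k}$ holds,*
$$G_t\ge(D-\eta)(t-n_k)-\sqrt{n_k}\qquad\text{for all }n_k\le t<n_{k+1}.$$

*Proof sketch.* The alternative that is closest at the end of a short block was nearly closest throughout it. Its piece was therefore active throughout, so each Frank-Wolfe step gained about $D$ against it. The full proof is in Appendix E.

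### 4.2. Stopping Time

**Lemma 3** (Correctness). *Algorithm 1 is $\delta$-correct with*
$$\beta(t,\delta)=\Big(1+\frac1\ell\Big)\Big(\ell+\frac{K(d+1)}2\log(1+\ell t)\Big)+c_0.\tag{4}$$

The proof, in Appendix D, is the classical method of mixtures (Robbins, 1970).

Call a threshold *admissible* if $\beta(t,\delta)\le b(\delta)+C\log t$ for all $t$ and all small $\delta$, where $C$ is constant and $b(\delta)/\ell\to1$. Both (4) and the threshold of Das et al. (2026) are admissible.

### 4.3. Asymptotic Optimality

**Theorem 2** (Asymptotic optimality). *Under Assumption 1, for unstructured and linear Gaussian bandits, Algorithm 1 with any admissible threshold satisfies*
$$\limsup_{\delta\to0}\frac{\mathbb E_\nu[\tau_\delta]}{\log(1/\delta)}\le T^\star(\nu,\epsilon)\qquad\text{for every }\nu\in\mathcal M.$$
*With threshold (4), the algorithm is $\delta$-correct and the ratio converges to $T^\star(\nu,\epsilon)$.*

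*Proof sketch.* By Lemma 2, the stopping time is at most about $T^\star\ell$ plus twice the last refresh time. A refresh is unlikely to fall within a constant factor of $T^\star\ell$, because that window is short on the $\log\log$ scale. The full proof is in Appendix F.

## 5. Discussions, Limitations, and Future Works

The proof never shows that the allocations or the answers converge. This is why it needs neither uniqueness nor continuity of optimisers.

Three variants have the same proof:

- Restricting Step 1 to a grid gives the upper bound with that grid's characteristic time, the form of guarantee in Das et al. (2027).
- If sampling may depend on $\delta$, no randomness is needed. Choose $U$ so that $\exp(2^{k+U})=\ell^{2/3}$ for some $k$. Then $n_*=o(\ell)$ in (12).
- The extra out-of-domain exploration can be kept if the true parameter is interior and, in the linear model, the features span. On $\mathcal E_n$ with $n$ large, it is never triggered during $[n,n^2]$.

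Theorem 2 concerns the corrected algorithm, since Lemma 1 rules it out for the printed one. Both of our bounds are asymptotic, and we make no claim about running time. Step 1 runs only $O(\log\log t)$ times in $t$ rounds, but whether it and (3) can be solved in polynomial time is not addressed here.

# Appendix

## A. Likelihood Ratios and Estimates

Let $Z_{a,t}=\sum_{i\le N_{a,t}}\xi_{a,i}$. The log-likelihood ratio of $\nu$ against $\lambda$ is
$$L_t(\lambda)=\langle N_t,h(\nu,\lambda)\rangle+\sum_a(Z_{a,t},\nu_a-\lambda_a).\tag{5}$$
Once every arm has been pulled, put $Y_t=\sum_a|Z_{a,t}|^2/(2N_{a,t})$.

**Lemma 4.** *In both models, uniformly over $\lambda\in\mathcal M$,*
$$\langle N_t,h(\hat\nu_t,\nu)\rangle\le Y_t+c_0,\qquad\langle N_t,h(\hat\nu_t,\lambda)\rangle=L_t(\lambda)+O(1+Y_t).$$

*Proof.* For empirical means, expanding the square gives $\langle N_t,h(\hat\nu_t,\lambda)\rangle=L_t(\lambda)+Y_t$, and $L_t(\nu)=0$.

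In the linear model, write $\lambda_a=\Theta'x_a$. The ridge estimate minimises the nonnegative quadratic $Q(\Theta')=L_t(\lambda)+Y_t+\frac\gamma2\|\Theta'\|^2$. Expanding at the minimiser gives
$$Q(\Theta')=Q(\hat\Theta_t)+\langle N_t,h(\hat\nu_t,\lambda)\rangle+\tfrac\gamma2\|\Theta'-\hat\Theta_t\|^2.$$
At $\Theta'=\Theta$, each of these three terms is at most $Q(\Theta)\le Y_t+c_0$. This gives the first claim. As $\mathcal D$ is bounded, the first and third terms are then $O(1+Y_t)$ for every $\Theta'\in\mathcal D$. This gives the second. ∎

## B. Proof of Instability (Lemma 1)

Identify the policy $(u,1-u)$ with $u$. Call $\lambda=(\mu',B')$ *regular* if it is interior to $\mathcal M$, $\mu'_1>\mu'_2$ and $B'_1>0>B'_2$. Its optimal policy is then $u^\star=-B'_2/(B'_1-B'_2)$, and
$$\Pi(\lambda)=\{u\in[0,1]:0\le(u^\star-u)(\mu'_1-\mu'_2)\le\epsilon\}.$$
An arbitrarily small increase in the costs makes $u^\star$ infeasible. Hence $F(\cdot,u^\star\mid\lambda)=0$.

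We have $\Pi(\nu)=[0,\frac12]$ in (a) and $\Pi(\nu)=[\frac14,\frac12]$ in (b). At $u=0$ and $u=\frac38$ respectively, both defining inequalities are strict throughout a neighbourhood of $\nu$. So $F>0$ there for uniform $\omega$, and $T^\star<\infty$. In (a), the same strictness makes the equality-constrained characteristic time of Das et al. (2026, Equation (3)) finite too.

In (b), $F$ vanishes at $u^\star=\frac12$. It also vanishes at $\frac14$, which becomes incorrect under any small increase of $\mu_1$.

To finish (a), we claim that with positive probability all running means of both arms stay within $\frac18$ of their true values, coordinatewise. For one arm, the strong law gives an index $i$ from which this holds with positive probability. Given the $i$-th partial sum, the earlier partial sums are independent of the later ones and have an everywhere positive density. The claim follows for that arm, and the arms are independent.

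On this event every $\hat\nu_t$ is regular. This includes ridge regression, which multiplies the mean of arm $a$ by $N_{a,t}/(N_{a,t}+\gamma)$. Therefore $F(N_t,\hat\pi_t\mid\hat\nu_t)=0$ for all $t$. ∎

## C. Proof of the Lower Bound (Theorem 1)

Fix $c>D$ and $\eta\in(0,\frac12)$, and let $T=(1-2\eta)\ell/c$. The open sets $O_\lambda(c)$ cover the compact set $\triangle_K^2$. Choose a finite subcover, indexed by $\lambda^1,\dots,\lambda^I$.

The noise sum in (5) is a martingale whose increments have bounded variance. By Kolmogorov's inequality, with probability $1-O(1/\ell)$ it is at most $\eta\ell$ for every $\lambda^i$ and every $t\le\min(T,\tau_\delta)$.

Suppose this holds and $\tau_\delta\le T$. Write $N_{\tau_\delta}=\tau_\delta\omega$ with $\omega\in\triangle_K$. Then $(\omega,\hat p)\in O_{\lambda^i}(c)$ for some $i$, so the event
$$A_i=\{\tau_\delta\le T,\ \hat p\notin\Pi(\lambda^i),\ L_{\tau_\delta}(\lambda^i)\le(1-\eta)\ell\}$$
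occurs. A change of measure and $\delta$-correctness give
$$\mathbb P_\nu(A_i)\le e^{(1-\eta)\ell}\,\mathbb P_{\lambda^i}(A_i)\le\delta^\eta.$$
Thus $\mathbb P_\nu(\tau_\delta\le T)\le I\delta^\eta+O(1/\ell)\to0$, and $\liminf\mathbb E_\nu[\tau_\delta]/\ell\ge(1-2\eta)/c$. Let $\eta\downarrow0$ and $c\downarrow D$. ∎

## D. Stopping Criterion (Lemma 3)

For fixed vectors $u_a$, the process $\exp\sum_a\big[(u_a,Z_{a,t})-\frac12N_{a,t}|u_a|^2\big]$ is a martingale of mean one. Averaging over independent $u_a\sim\mathcal N(0,\ell\Sigma)$ gives the martingale
$$\prod_a(1+\ell N_{a,t})^{-(d+1)/2}\exp\frac{|Z_{a,t}|^2}{2(N_{a,t}+1/\ell)}.$$
Ville's inequality says that a nonnegative martingale of mean one stays below $1/\delta$ with probability at least $1-\delta$. On that event, $Y_t+c_0\le\beta(t,\delta)$ for all $t\ge K$, because $N_{a,t}+1/\ell\le(1+1/\ell)N_{a,t}$.

If $p_t$ is incorrect, then $\nu\in\Lambda(p_t)$, so $G_t\le Y_t+c_0$ by Lemma 4. Hence, on that event, the algorithm never outputs an incorrect policy. ∎

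## E. Growth under Frank-Wolfe Sampling (Lemma 2)

**Tracking.** We use the standard argument (Garivier & Kaufmann, 2016). The numbers $N_{a,t}-W_{a,t+1}$ sum to $-1$, so the pulled arm has a negative one. By induction, $N_{a,t}-W_{a,t}\le1$ for all $a$, and these differences sum to zero. Also, at least $\sqrt{t/K}-1$ forced rounds precede $t$, and each adds $1/K$ to every coordinate of $W$. Hence
$$\|N_t-W_t\|_\infty\le K,\qquad W_{a,t}\ge\sqrt t/K^{3/2}.\tag{6}$$

**One Frank-Wolfe step.** Let $s$ be an unforced round and $f=F(\omega_s,p_s\mid\hat\nu_s)$. Every active piece $i$ satisfies $f\le\langle\omega_s,g_s^i\rangle<f+r_s$. It also satisfies $\langle\omega,g_s^i\rangle\ge F(\omega,p_s\mid\hat\nu_s)$ for all $\omega\in\triangle_K$. So by (3), for every active $j$ and every $\omega$,
$$\langle z_{s+1},g_s^j\rangle\ \ge\ f+\inf_{i\text{ active}}\langle\omega-\omega_s,g_s^i\rangle\ \ge\ F(\omega,p_s\mid\hat\nu_s)-r_s.\tag{7}$$

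*Proof of Lemma 2.* Put $n=n_k$, $p=p_n$ and $m=\lceil\log^3n\rceil$. All times below lie in $[n,n_{k+1})\subset[n,n^2]$. The symbols $O$ and $o$ refer to $n\to\infty$. They are uniform over these times, over $U$, over policies and alternatives, and over outcomes in $\mathcal E_n$.

**Step 1: The target is nearly optimal.** On $\mathcal E_n$ we have $Y_s=O(\log^2n)$. Lemma 4 and (6) give $\hat\nu_s=\nu+o(1)$. Since $\mathcal M$ is bounded, $h(\hat\nu_s,\lambda)=h(\nu,\lambda)+o(1)$. Taking infima, $F(\cdot,\cdot\mid\hat\nu_s)=F(\cdot,\cdot\mid\nu)+o(1)$ uniformly on $\triangle_K^2$. As $p$ is optimal for $\hat\nu_n$,
$$\max_\omega F(\omega,p\mid\hat\nu_s)\ge D-o(1).\tag{8}$$

**Step 2: Scores move predictably.** For $\lambda\in\Lambda(p)$, define the score $S_s(\lambda)=\langle W_s,h(\hat\nu_s,\lambda)\rangle$. Its infimum over $\Lambda(p)$ is $S_s=sF(\omega_s,p\mid\hat\nu_s)$. By (6) and Lemma 4,
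$$G_s=S_s+O(1),\qquad S_s(\lambda)=L_s(\lambda)+O(\log^2n).$$
Over at most $m$ rounds, each $Z_{a,s}$ moves by at most $\sqrt m\log n=o(m)$. So (5) and (6) give, for $0\le s'-s\le m$,
$$S_{s'}(\lambda)-S_s(\lambda)=\langle W_{s'}-W_s,h(\nu,\lambda)\rangle+o(m).\tag{9}$$

**Step 3: Each block gains $m(D-o(1))$.** Consider a block $[v,v+m]$. Choose $\lambda\in\Lambda(p)$ with $S_{v+m}(\lambda)\le S_{v+m}+1$, and a piece $\Lambda_j$ containing it. By (9), all scores move by $O(m)$ within the block. Hence $S_s(\lambda)\le S_s+O(m)$ throughout the block.

The point $\lambda_s^j$ is the projection of $\hat\nu_s$ onto the closure of $\Lambda_j$, in the norm weighted by $W_s$. The Pythagorean inequality for convex sets gives
$$s\langle\omega_s,g_s^j\rangle+\langle W_s,h(\lambda_s^j,\lambda)\rangle\ \le\ S_s(\lambda)\ \le\ S_s+O(m).$$
This has two consequences:

- Piece $j$ is active, because $m=o(sr_s)$.
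- We have $\lambda_s^j=\lambda+o(1)$, because the first term is at least $S_s$ and $m=o(\min_aW_{a,s})$. Thus $g_s^j=h(\nu,\lambda)+o(1)$.

By (7) and (8), every unforced round $s\in[v,v+m)$ therefore satisfies $\langle z_{s+1},h(\nu,\lambda)\rangle\ge D-o(1)$. Forced rounds are $\Omega(\sqrt n)$ apart, so the block contains at most one, and its contribution is nonnegative. Applying (9) to the whole block,
$$S_{v+m}\ \ge\ S_{v+m}(\lambda)-1\ \ge\ S_v+m\,(D-o(1)).$$

Sum this over the $\lfloor(t-n)/m\rfloor$ consecutive blocks ending at $t$. Since scores are nonnegative, $G_t\ge(D-\eta)(t-n)-O(m)$ for large $n$. Finally, $m=o(\sqrt n)$. ∎

## F. Sample Complexity Analysis (Theorem 2)

The upper bound is trivial if $D=0$. Otherwise fix $\eta\in(0,D)$, and write $\tau=\tau_\delta$ and $T=b(\delta)/(D-\eta)$.

**Step 1: The good events eventually hold.** Take $\bar n\ge\max(K,6)$ large, independently of $\delta$. Let $R$ be the least integer at least $\bar n$ such that $\mathcal E_n$ holds for all $n\ge R$. A $\chi^2_{d+1}$ variable $X$ has $\mathbb Ee^{X/4}=2^{(d+1)/2}$, so a union bound gives
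$$\mathbb P(\mathcal E_n^c)\le Kn^4\,2^{(d+1)/2}e^{-(\log n)^2/4}.$$
This decays faster than any power of $n$. Hence $\mathbb E[R^4]$ is finite, and it does not depend on $\delta$.

**Step 2: A pathwise bound.** Suppose $n_k\ge R$ and $n_k\le t<\min(\tau,n_{k+1})$. Lemma 2 and $G_t\le\beta(t,\delta)$ give
$$(D-\eta)(t-n_k)\le b(\delta)+2C\log n_k+\sqrt{n_k}.$$
For $\bar n$ large enough, it follows that
$$\min(\tau,n_{k+1})\le T+2n_k\qquad\text{whenever }n_k\ge R.\tag{10}$$
Since $n_{k+1}\ge(n_k-1)^2\ge4n_k$ for $n_k\ge6$, this implies
$$n_k\ge R\ \text{ and }\ \tau\ge n_{k+1}\quad\Longrightarrow\quad n_{k+1}\le2T.\tag{11}$$
In particular, $\tau$ is almost surely finite.

Let $n_*$ be the last refresh time not exceeding $2T$, which exists for small $\delta$. We claim that
$$\tau\le T+2n_*+R^4.\tag{12}$$
Suppose $\tau>R^4$. As $n_1\le\lceil e^4\rceil<R^4$, there is $k\ge1$ with $n_k\le\tau<n_{k+1}$. Then $n_{k-1}^4\ge n_{k+1}>R^4$, so $n_{k-1}>R$. Now (11) gives $n_k\le n_*$, and (10) gives $\tau\le T+2n_*$. This proves (12).

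**Step 3: Averaging over the shift.** Fix $c\in(0,1)$. If $n_*>cT$, then some $k+U$ lies in the interval
$$\big[\log_2\log(cT-1),\ \log_2\log(2T)\big].$$
The probability of this is at most the length of the interval, which tends to zero as $T\to\infty$. So $\mathbb E[n_*]\le cT+o(T)$ for every $c$, that is, $\mathbb E[n_*]=o(T)$.

Taking expectations in (12) yields
$$\limsup_{\delta\to0}\frac{\mathbb E_\nu[\tau_\delta]}{\ell}\le\frac1{D-\eta}.$$
Let $\eta\downarrow0$. For threshold (4), Lemma 3 gives correctness and Theorem 1 gives the matching lower bound. ∎
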